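# Estimator and Tuning Rule for Data-Driven Power Control: A Short Proof by Whitening

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor observes a linear Gaussian plant, runs a steady-state Kalman filter, and sends its estimate over an acknowledged link whose drop probability decays exponentially in the transmission power. Wu, Li, Quevedo, Lau and Shi let the power be a nonnegative constant plus a positive semi-definite quadratic form in the incremental innovation. They obtained the exact MMSE estimator, together with the controller of this class that minimizes a one-step error bound under a per-slot mean power budget. We give a short, self-contained proof of both results, singular covariances included. The estimator follows from one identity for the standard normal density, and the tuning rule from one chain of scalar inequalities.

## 1 Introduction

A battery-powered sensor must trade transmission energy against the accuracy of a remote estimate. Shi and Xie [1] studied this trade-off with two power levels, and Quevedo *et al.* [2] adapted the power to a fading channel. The power can also depend on the data. A lost packet then carries information, and the posterior is in general no longer Gaussian.

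Li *et al.* [3] found a data-driven controller that keeps the posterior Gaussian. Wu *et al.* [4] extended it to a family of quadratic controllers. They derived the minimum mean-square error (MMSE) estimator and its covariance (Theorems 4.7 and 4.8 there) and a closed-form tuning rule (Theorem 4.15). The tuning was later refined by majorization and convex optimization [5]. Gaussian-shaped likelihoods also underlie the stochastic event triggers of Han *et al.* [6] and of [7,8,9].

In [4], the controller is parametrized by the posterior covariance, which may be singular. This requires densities on subspaces and three lemmas on ranks, images and pseudo-determinants. Two more lemmas solve the design problem. The proof of Gaussianity is omitted with a reference to [3], and the drop rate is stated without proof. Among the related derivations, [6] uses nonsingular joint densities. The short Bayes lemma of [8] again uses pseudo-determinants, and is applied to weights proportional to the pseudoinverse of the covariance. The trigger in [9] has a weight proportional to the identity.

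We parametrize the controller instead by the posterior *precision of the whitened innovation*. This matrix is the identity plus a positive semi-definite matrix, so it is always invertible. Our contributions are the following.

1. We prove Gaussianity and the formulas for the drop rate, mean power, estimate and error covariance. The proof is one identity and one induction, valid for all positive semi-definite weights and all ranks. No counterpart of the three matrix lemmas is used.
2. We prove the tuning rule by one chain of inequalities. The chain gives existence, uniqueness and both budget regimes together, with no reduction to equal eigenvalues and no search for stationary points.
3. We deduce that the tuned controller has, at every time, an expected error covariance no larger than that of constant power with the same budget. In [4] this is argued from the one-step problem.

The two main theorems are due to [4], and what we offer is the proof. Bayes' rule with a Gaussian-shaped likelihood remains the mechanism, as in [3,6], and the splitting of the remote error is that of [4,8,9]. Whitened innovations were used for triggering in [10]. Our precision matrix, padded with zeros, appears in [4] as an auxiliary quantity. The tangent-line estimate is the one in Pólya's proof of the AM–GM inequality [11, Ch. 2]. Our account of [3,5,7] rests on their abstracts and on [4].

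Sections 2 and 3 describe the system and the controller. Section 4 contains the proofs, Section 5 gives two examples, and Section 6 concludes. The Appendix translates our formulas into those of [4].

*Notation:* $X'$, $X^\dagger$ and $\mathrm{Im}\,X$ are the transpose, Moore–Penrose inverse and image of $X$. The symbol $\succeq$ denotes the positive semi-definite order. The eigenvalues of a symmetric matrix are $\lambda_1\le\lambda_2\le\cdots$. Statement numbers in [4] refer to the arXiv version.

## 2 Remote Estimation with a Smart Sensor

The plant and the measurements obey
$$x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k ,$$
with $x_k\in\mathbb R^n$. The vectors $x_0$, $w_k$, $v_k$ are mutually independent, zero-mean and Gaussian, with covariances $\Pi_0\succeq0$, $Q\succeq0$, $R\succ0$. Put $h(X)=AXA'+Q$. We do not need $A$ to be stable.

### 2.1 Local Estimate

The sensor computes $\hat x_k^s=\mathbb E[x_k\mid y_{1:k}]$, with $\hat x_0^s=0$. As in [4], its filter is in steady state: the error $e_k^s=x_k-\hat x_k^s$ has covariance $\overline P$ for every $k\ge0$. Define
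$$\xi_k=\hat x_k^s-A\hat x_{k-1}^s,\qquad \Sigma_1=h(\overline P)-\overline P .$$

### 2.2 Channel Model

The sensor transmits $\hat x_k^s$ with power $\omega_k\ge0$. We write $\gamma_k=1$ if the packet arrives and $\gamma_k=0$ otherwise, with $\gamma_0=1$. Quantization is neglected, and the drop probability is $e^{-a\omega_k}$. The constant $a>0$ is $\alpha/(N_0W)$ in [4].

The channel noise is memoryless and independent of the plant. Precisely,
$$\gamma_k=0\iff u_k\le e^{-a\omega_k},$$
where the $u_k$ are i.i.d., uniform on $[0,1]$, and independent of $(x_0,\{w_k\},\{v_k\})$.

### 2.3 Remote Estimator

The estimator knows $\mathrm I_k=\{\gamma_j,\ \gamma_j\hat x_j^s: j\le k\}$, and it acknowledges $\gamma_k$ before time $k+1$. Its MMSE estimate and error covariance are
$$\hat x_k=\mathbb E[x_k\mid \mathrm I_k],\qquad P_k=\mathrm{Cov}(x_k\mid \mathrm I_k).$$

## 3 The Data-Driven Power Controller

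The holding time and the incremental innovation are
$$\tau=\tau(k)=k-\max\{0\le t<k:\gamma_t=1\},\qquad \varepsilon_k=\hat x_k^s-A^\tau\hat x_{k-\tau}^s .$$
The controllers of [4] have the form
$$\omega_k=c_\tau+\frac1{2a}\,\varepsilon_k'\mathcal Q_\tau\varepsilon_k,\qquad c_\tau\ge0,\quad \mathcal Q_\tau\succeq0. \tag{1}$$
Both $\varepsilon_k$ and $\mathrm I_k$ are functions of $\mathcal F_k=(y_{1:k},u_{1:k})$. We record two standard facts about the Kalman filter.

**Lemma 3.1** *The error $e_k^s\sim\mathcal N(0,\overline P)$ is independent of $\mathcal F_k$. The increment $\xi_k\sim\mathcal N(0,\Sigma_1)$ is independent of $\mathcal F_{k-1}$.*

**Proof:** By the projection theorem, $e_k^s$ is uncorrelated with $y_{1:k}$. The identity
$$\xi_k+e_k^s=Ae_{k-1}^s+w_{k-1}$$
then shows that $\xi_k$ is uncorrelated with $y_{1:k-1}$. Each side is a sum of two uncorrelated terms, so $\mathrm{Cov}(\xi_k)+\overline P=h(\overline P)$. All these vectors are jointly Gaussian with the measurements, have zero mean, and are jointly independent of $\{u_j\}$. ∎

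If $\Sigma_1=0$, then $\varepsilon_k=0$, $\hat x_k=\hat x_k^s$ and $P_k=\overline P$ under every controller, and there is nothing to tune. We therefore assume $\Sigma_1\ne0$.

Starting from $\Psi_0=0$, define for $\tau\ge1$
$$\Sigma_\tau=A\Psi_{\tau-1}A'+\Sigma_1=L_\tau L_\tau',\qquad \Phi_\tau=I+L_\tau'\mathcal Q_\tau L_\tau,\qquad \Psi_\tau=L_\tau\Phi_\tau^{-1}L_\tau' . \tag{2}$$
Here $L_\tau$ is any factor with $n_\tau=\mathrm{rank}\,\Sigma_\tau\ge1$ columns. Two such factors differ by an orthogonal matrix on the right, so the choice affects neither $\Psi_\tau$ nor the eigenvalues of $\Phi_\tau\succeq I$.

The two questions of [4] are these.

1. What are $\hat x_k$ and $P_k$ under (1)?
2. How should $c_\tau$ and $\mathcal Q_\tau$ be tuned, given a mean power budget $\bar\omega\ge0$ in each slot?

## 4 Main Results

### 4.1 Preliminaries

The following lemma describes a single transmission. We omit the subscript $\tau$ in (2).

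**Lemma 4.1** *Let $\varepsilon\sim\mathcal N(0,\Sigma)$ with $r=\mathrm{rank}\,\Sigma$. Let $\omega=c+\varepsilon'\mathcal Q\varepsilon/(2a)$ and $\Pr(\gamma=0\mid\varepsilon)=e^{-a\omega}$. Then*
$$\Pr(\gamma=0)=\frac{e^{-ac}}{\sqrt{\det\Phi}},\qquad (\varepsilon\mid\gamma=0)\sim\mathcal N(0,\Psi),\qquad \mathbb E[\omega]=c+\frac{\mathrm{Tr}\,\Phi-r}{2a}.$$

**Proof:** Write $\varepsilon=Lz$ with $z\sim\mathcal N(0,I_r)$. Then $a\omega=ac+\frac12z'(\Phi-I)z$, which gives the mean power. Moreover,
$$\Pr(z\in dz,\ \gamma=0)=e^{-a\omega}\,\frac{e^{-z'z/2}}{(2\pi)^{r/2}}\,dz=e^{-ac}\,\frac{e^{-z'\Phi z/2}}{(2\pi)^{r/2}}\,dz .$$
The right side is $e^{-ac}/\sqrt{\det\Phi}$ times the law $\mathcal N(0,\Phi^{-1})$. This gives the drop probability and shows that $(Lz\mid\gamma=0)\sim\mathcal N(0,L\Phi^{-1}L')$. ∎

### 4.2 The MMSE Estimator

The next theorem contains Lemmas 4.4 and 4.6, Proposition 4.5, and Theorems 4.7 and 4.8 of [4].

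**Theorem 4.2** *In the model of Section 2, under any controller (1), the following hold for $k\ge1$ and $\tau=\tau(k)$.*

*(i) The innovation satisfies $(\varepsilon_k\mid \mathrm I_{k-1})\sim\mathcal N(0,\Sigma_\tau)$ and $(\varepsilon_k\mid \mathrm I_{k-1},\gamma_k=0)\sim\mathcal N(0,\Psi_\tau)$.*

*(ii) The drop rate and the mean power are*
$$\Pr(\gamma_k=0\mid \mathrm I_{k-1})=\frac{e^{-ac_\tau}}{\sqrt{\det\Phi_\tau}},\qquad \mathbb E[\omega_k\mid \mathrm I_{k-1}]=c_\tau+\frac{\mathrm{Tr}\,\Phi_\tau-n_\tau}{2a}.$$

*(iii) Given $\mathrm I_k$, the state $x_k$ is Gaussian, with*
$$(\hat x_k,P_k)=\begin{cases}(\hat x_k^s,\ \overline P), & \gamma_k=1,\\[2pt] (A^\tau\hat x_{k-\tau}^s,\ \overline P+\Psi_\tau), & \gamma_k=0.\end{cases}$$

**Proof:** Put $\delta_0=0$ and $\delta_k=(1-\gamma_k)\varepsilon_k$, so that $\varepsilon_k=A\delta_{k-1}+\xi_k$. We show by induction that
$$(\delta_{k-1}\mid \mathrm I_{k-1})\sim\mathcal N(0,\Psi_{\tau(k)-1}). \tag{3}$$
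For $k=1$ this holds because $\Psi_0=0$.

Assume (3) at time $k$. By Lemma 3.1, $\xi_k$ is independent of $(\delta_{k-1},\mathrm I_{k-1})$, so $(\varepsilon_k\mid \mathrm I_{k-1})\sim\mathcal N(0,\Sigma_\tau)$. Given $\mathrm I_{k-1}$, the parameters $c_\tau,\mathcal Q_\tau$ are fixed, and $u_k$ is uniform and independent of $\varepsilon_k$. Lemma 4.1 therefore gives (i) and (ii).

If $\gamma_k=0$, then $\mathrm I_k$ adds only this event to $\mathrm I_{k-1}$, while $\delta_k=\varepsilon_k$ and $\tau(k+1)=\tau+1$. If $\gamma_k=1$, then $\delta_k=0$ and $\tau(k+1)=1$. In both cases (3) holds at time $k+1$.

For (iii), write
$$x_k=(\hat x_k^s-\delta_k)+\delta_k+e_k^s .$$
The first term is the claimed estimate, which is a function of $\mathrm I_k$. Given $\mathrm I_k$, the second has law $\mathcal N(0,(1-\gamma_k)\Psi_\tau)$. The third has law $\mathcal N(0,\overline P)$ and is independent of $(\delta_k,\mathrm I_k)$, by Lemma 3.1. ∎

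### 4.3 Tuning the Parameters

By Theorem 4.2,
$$\mathbb E[P_k\mid \mathrm I_{k-1}]-\overline P=\frac{e^{-ac_\tau}}{\sqrt{\det\Phi_\tau}}\,L_\tau\Phi_\tau^{-1}L_\tau'\ \preceq\ J_\tau\Sigma_\tau,\qquad J_\tau=\frac{e^{-ac_\tau}}{\lambda_1(\Phi_\tau)\sqrt{\det\Phi_\tau}}. \tag{4}$$
The design problem of [4] (Problems 4.10 and 4.12 there) is to minimize this one-step bound.

**Problem 4.3** *Minimize $J_\tau$ over $c_\tau\ge0$ and $\mathcal Q_\tau\succeq0$, subject to $c_\tau+(\mathrm{Tr}\,\Phi_\tau-n_\tau)/(2a)\le\bar\omega$.*

**Theorem 4.4** *Let $\mu=\min\{a\bar\omega,1\}$. Problem 4.3 is solved by*
$$\theta^*:\qquad \omega_k=\frac{\mu}{a\,n_\tau}\,\varepsilon_k'\Sigma_\tau^\dagger\varepsilon_k+\bar\omega-\frac\mu a ,$$
*and every solution assigns the same power almost surely. Under $\theta^*$,*
$$\Sigma_{\tau+1}=\frac{n_\tau}{n_\tau+2\mu}A\Sigma_\tau A'+h(\overline P)-\overline P,\qquad J_\tau=e^{\mu-a\bar\omega}\Big(1+\frac{2\mu}{n_\tau}\Big)^{-1-n_\tau/2}.$$

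The cases $\mu=1$ and $\mu=a\bar\omega$ are the two cases of [4, Theorem 4.15].

**Proof:** Omit the subscript $\tau$. Put
$$r=n_\tau,\qquad \lambda_i=\lambda_i(\Phi),\qquad s=\tfrac12\sum_i(\lambda_i-1),\qquad \lambda=1+\frac{2\mu}{r}.$$
The budget reads $ac+s\le a\bar\omega$. Every feasible controller satisfies
$$\begin{aligned}
-\ln J&=ac+\ln\lambda_1+\tfrac12\sum_i\ln\lambda_i\\
&\le ac+\frac{r+2}{2r}\sum_i\ln\lambda_i\\
&\le ac+\frac{r+2}{2}\ln\lambda+\frac{r+2}{r+2\mu}\,(s-\mu)\\
&\le a\bar\omega-\mu+\frac{r+2}{2}\ln\lambda .
\end{aligned}$$
The first inequality holds because $\lambda_1$ is the smallest eigenvalue. The second sums the tangent bounds $\ln\lambda_i\le\ln\lambda+(\lambda_i-\lambda)/\lambda$. The third uses the budget and $\frac{r+2}{r+2\mu}(s-\mu)\le s-\mu$. Indeed, either $\mu=1$ and the fraction equals $1$, or $\mu=a\bar\omega\ge s$ and the fraction exceeds $1$.

Equality in the tangent bounds forces $\Phi=\lambda I$, and hence $s=\mu$. Equality in the last step then forces $ac=a\bar\omega-\mu$. Conversely, these values are feasible and give equality throughout. They determine the power, since $a\omega_k=ac+\frac12z'(\Phi-I)z$ when $\varepsilon_k=Lz$.

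Finally, $L'\Sigma^\dagger L=I$, so the weight $\mathcal Q=(\lambda-1)\Sigma^\dagger$ realizes $\Phi=\lambda I$. This is $\theta^*$. It has $\Psi=\Sigma/\lambda$, and (2) gives the recursion. ∎

This completes the proof of the main theorems. We add two consequences.

**Corollary 4.5** *Let $P_k^*$ be the error covariance under $\theta^*$, and $P_k^0$ that under constant power $\bar\omega$. Then $\mathbb E[P_k^*]\preceq\mathbb E[P_k^0]$ for every $k$.*

**Proof:** Constant power is feasible and has $J_\tau=e^{-a\bar\omega}$, so $J_\tau\le e^{-a\bar\omega}$ under $\theta^*$. By Theorem 4.2(iii), $\Sigma_{\tau(k)}=h(P_{k-1})-\overline P$. Taking expectations in (4) yields
$$\mathbb E[P_k^*]-\overline P\ \preceq\ e^{-a\bar\omega}\big(h(\mathbb E[P_{k-1}^*])-\overline P\big).$$
For $P_k^0$ the same relation holds with equality. Both sequences start at $\overline P$, and $h$ is monotone, so the claim follows by induction. ∎

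The second consequence is [4, Proposition 4.17], here for arbitrary weights.

**Proposition 4.6** *Under any controller (1), $n_\tau=\mathrm{rank}(h^\tau(\overline P)-\overline P)$. This number is constant for $\tau\ge n$.*

**Proof:** By (2), $\mathrm{Im}\,\Psi_\tau=\mathrm{Im}\,L_\tau=\mathrm{Im}\,\Sigma_\tau$. The image of a sum of positive semi-definite matrices is the sum of their images. Hence
$$\mathrm{Im}\,\Sigma_\tau=\sum_{j=0}^{\tau-1}A^j\,\mathrm{Im}\,\Sigma_1$$
for all choices of weights. Zero weights give $\Sigma_\tau=h^\tau(\overline P)-\overline P$. By the Cayley–Hamilton theorem, the sum does not grow after $\tau=n$. ∎

The optimal $J_\tau$ depends on $\Sigma_\tau$ only through $n_\tau$. No choice of earlier weights can therefore lower it, and $\theta^*$ minimizes all the $J_\tau$ simultaneously.

### 4.4 Extension to a Time-Varying Budget

The proof of Theorem 4.2 uses only that the parameters of slot $k$ are fixed given $\mathrm I_{k-1}$, and Theorem 4.4 concerns a single slot. Both therefore apply when the budget $\bar\omega_k$ and the parameters are functions of $k$ and $\gamma_{1:k-1}$. Index the matrices in (2) by $k$, with
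$$\Sigma_k=(1-\gamma_{k-1})A\Psi_{k-1}A'+h(\overline P)-\overline P ,$$
and replace the covariance in (3) by $(1-\gamma_{k-1})\Psi_{k-1}$. With $\mu_k=\min\{a\bar\omega_k,1\}$, the tuned controller is
$$\omega_k=\frac{\mu_k}{a\,n_\tau}\,\varepsilon_k'\Sigma_k^\dagger\varepsilon_k+\bar\omega_k-\frac{\mu_k}a,\qquad \Psi_k=\frac{n_\tau}{n_\tau+2\mu_k}\Sigma_k .$$
The budget may also depend on an external process that is known at both ends and independent of the plant and of $\{u_k\}$. In that case one conditions on this process first.

## 5 Examples

### 5.1 Comparison with Constant Power

The system simulated in [4] has $n=2$, $Q=R=I$, an invertible $C$, $\bar\omega=5$ and $a=1/3$. With $H=h(\overline P)\succ0$, the Kalman update gives $\Sigma_1=HC'(CHC'+R)^{-1}CH\succ0$. Thus $n_\tau=2$, $\mu=1$, and $\theta^*$ is
$$\omega_k=\tfrac32\,\varepsilon_k'\Sigma_\tau^{-1}\varepsilon_k+2 .$$
Under both $\theta^*$ and constant power, (4) is an equality and $J_\tau=J$ does not depend on $\tau$. Hence
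$$\mathbb E[P_k]=\overline P+J\big(h(\mathbb E[P_{k-1}])-\overline P\big),$$
where $J=e^{-2/3}/4\approx0.128$ for $\theta^*$ and $J=e^{-5/3}\approx0.189$ for constant power. To match $\theta^*$, a constant controller needs power $2+3\ln4\approx6.16$.

### 5.2 A Singular Covariance

Take $\Sigma=\mathrm{diag}(1,0)$ and $\mathcal Q=I$. Then $L=(1,0)'$, $\Phi=2$ and $\Psi=\mathrm{diag}(\frac12,0)$. The expression $(\mathcal Q+\Sigma^\dagger)^\dagger$ used in [4] equals $\mathrm{diag}(\frac12,1)$ and violates the condition $\Psi\preceq\Sigma$ imposed there. One must first replace $\mathcal Q$ by the equivalent weight $\mathrm{diag}(1,0)$. Formula (2) needs no such preparation.

## 6 Conclusion

In whitened coordinates, a packet drop under a quadratic controller changes the precision of the innovation from $I$ to $\Phi$. The estimator, drop rate and mean power follow directly, and a tangent bound for the logarithm gives the tuning rule. As in [4], the rule is optimal for the one-step bound among quadratic controllers. We make no claim that it minimizes $\mathbb E[P_k]$.

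## Appendix

*Agreement with the formulas of [4].* The proofs above do not use this paragraph. It confirms that our statements cover those of [4].

There, the posterior covariance is defined as $\tilde\Psi=(\mathcal Q+\Sigma^\dagger)^\dagger$ and is required to satisfy $\tilde\Psi\preceq\Sigma$. It follows that
$$\mathrm{Im}\,\mathcal Q\subseteq\mathrm{Im}(\mathcal Q+\Sigma^\dagger)=\mathrm{Im}\,\tilde\Psi\subseteq\mathrm{Im}\,\Sigma .$$
In an orthonormal eigenbasis of $\Sigma$ we thus have $\Sigma=\mathrm{diag}(\Delta,0)$ with $\Delta\succ0$, and $\mathcal Q=\mathrm{diag}(G,0)$. Taking $L=[\Delta^{1/2}\ \ 0]'$ gives
$$\Phi=\Delta^{1/2}(G+\Delta^{-1})\Delta^{1/2},\qquad \Psi=\mathrm{diag}\big((G+\Delta^{-1})^{-1},0\big)=\tilde\Psi .$$
Hence $\mathrm{Tr}\,\Phi=\mathrm{Tr}(\Sigma\Psi^\dagger)$, and $\det\Phi=\det\Delta\,\det(G+\Delta^{-1})$ is the product of the pseudo-determinants of $\Sigma$ and $\Psi^\dagger$. The matrix called $\Phi_\tau$ in [4] is $\mathrm{diag}(\Phi,0)$.

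The drop rate, mean power, objective and constraint are therefore the same as in [4]. Our minimizer has $\tilde\Psi=\Sigma/\lambda\preceq\Sigma$ and spends the whole budget, so it solves both Problem 4.10 and Problem 4.12 of [4]. ∎

## References

[1] L. Shi and L. Xie, "Optimal sensor power scheduling for state estimation of Gauss–Markov systems over a packet-dropping network," *IEEE Trans. Signal Processing*, 60(5):2701–2705, 2012.

[2] D. E. Quevedo, A. Ahlén and J. Østergaard, "Energy efficient state estimation with wireless sensors through the use of predictive power control and coding," *IEEE Trans. Signal Processing*, 58(9):4811–4823, 2010.

[3] Y. Li, D. E. Quevedo, V. Lau and L. Shi, "Online sensor transmission power schedule for remote state estimation," *Proc. 52nd IEEE Conference on Decision and Control*, 2013.

[4] J. Wu, Y. Li, D. E. Quevedo, V. Lau and L. Shi, "Data-driven power control for state estimation: A Bayesian inference approach," *Automatica*, 54:332–339, 2015. arXiv:1503.07158.

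[5] J. Wu, Y. Li, D. E. Quevedo and L. Shi, "Improved results on transmission power control for remote state estimation," *Systems & Control Letters*, 2017. See also their "Results on transmission power control for remote state estimation," MTNS 2018.

[6] D. Han, Y. Mo, J. Wu, S. Weerakkody, B. Sinopoli and L. Shi, "Stochastic event-triggered sensor schedule for remote state estimation," *IEEE Trans. Automatic Control*, 60(10), 2015. arXiv:1402.0599.

[7] J. Wu, X. Ren, D. Han, D. Shi and L. Shi, "Finite-horizon Gaussianity-preserving event-based sensor scheduling in Kalman filter applications," *Automatica*, 72:100–107, 2016.

[8] D. Han, J. Wu, Y. Mo and L. Xie, "On stochastic sensor network scheduling for multiple processes," arXiv:1611.08222.

[9] B. Demirel, A. S. Leong, V. Gupta and D. E. Quevedo, "Trade-offs in stochastic event-triggered control," arXiv:1708.02756.

[10] J. Wu, Q.-S. Jia, K. H. Johansson and L. Shi, "Event-based sensor data scheduling: Trade-off between communication rate and estimation quality," *IEEE Trans. Automatic Control*, 58(4):1041–1046, 2013.

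[11] J. M. Steele, *The Cauchy–Schwarz Master Class*, Cambridge University Press, 2004.
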